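# The Cost of Symmetric Pivoting in the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method extends the eigenvectors of a principal submatrix to a whole square matrix. A positive semidefinite matrix always has a sample of size at most $s$ whose nuclear-norm error is within a factor $s+1$ of the rank-$s$ truncated SVD. We determine what replaces this factor when the matrix is only assumed to have well-conditioned eigenvectors. For normal matrices the optimal factor is $e^{\Theta(\sqrt s)}$. If the eigenvector condition number may be any fixed $\kappa>1$, it is $e^{\Theta(s)}$. The upper bounds need no spectral gap and are achieved by a deterministic algorithm. The lower bound for normal matrices survives arbitrary oversampling: there is a real normal operator with singular values $O(e^{-c\sqrt j})$ for which every non-singular finite sample has error at least $1$.

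Keywords: Nyström method, symmetric pivoting, normal matrices, cross approximation, lower bounds

## 1 Introduction

A low rank approximation is especially useful when it can be assembled from a few rows and columns of the matrix. The Nyström method diagonalizes a small sample matrix and extends its eigenvectors to the remaining coordinates. It is mostly applied to positive semidefinite kernels.

Nemtsov, Averbuch and Schclar [1] carried this extension over to the eigenvalue decomposition of general square matrices, and to the SVD of rectangular ones. Their sample selection algorithm permutes rows and columns independently. As they observe, this preserves singular values but changes eigenvalues. To preserve the eigenvalue problem one uses symmetric pivoting, so that the sample is a principal submatrix. This leads to the following question.

*If a matrix has well-conditioned eigenvectors and is close to a matrix of rank $s$, must it have a good principal sample of size $s$?*

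Some hypothesis is needed, since a nilpotent $2\times2$ Jordan block has rank one and no useful sample of size one. Let $\Gamma(s,\kappa)$ be the worst-case ratio between the nuclear-norm errors of the best principal sample and of the truncated SVD, over matrices of any dimension with eigenvector condition number at most $\kappa$. The case $\kappa=1$ is that of normal matrices. We prove that, as $s\to\infty$,
$$\log\Gamma(s,1)=\Theta(\sqrt s),\qquad \log\Gamma(s,\kappa)=\Theta_\kappa(s)\quad\text{for every }\kappa>1 .$$
Thus no polynomial factor is possible even for orthonormal eigenvectors, and the normal case is the only value of $\kappa$ with a subexponential factor.

We also identify the critical rate of spectral decay. For a normal matrix with singular values $O(e^{-\alpha\sqrt j})$, well-chosen samples converge if $\alpha>\pi\sqrt{2/3}$. For small $\alpha>0$ they need not converge at all.

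Section 2 fixes notation. Section 3 reviews earlier work and proves the upper bound, and Section 4 turns it into an algorithm. Sections 5 and 6 construct the matching examples for $\kappa=1$ and $\kappa>1$.

## 2 Preliminaries

### 2.1 Principal Nyström Matrix Form

Let $M\in\mathbb C^{n\times n}$. A *sample* is a set $I$ of indices. We write $M[I]=M_{I,I}$, and $P_I$ for the coordinate projection on $I$. The Nyström error is
$$E_I=M-M_{:,I}\,M[I]^+M_{I,:}.$$
We set $E_\emptyset=M$ and $\det M[\emptyset]=1$. A sample is *non-singular* if $M[I]$ is. In that case $E_I$ is the Schur complement of $M[I]$, padded with zeros.

If $P_IMz=0$, then $E_Iz=Mz$. For a non-singular sample this gives
$$P_IMz=0\quad\Longrightarrow\quad \|Mz\|\le\|E_I\|\,\|P_{I^c}z\|. \tag{1}$$
Unmarked norms are Euclidean or spectral, and $\|\cdot\|_*$ is the nuclear norm.

### 2.2 The Approximation Factor

The singular values $\sigma_j$ and the eigenvalues $\lambda_j$ are ordered by decreasing modulus. We put $\tau_s=\sum_{j>s}\sigma_j$ and denote the $k$th elementary symmetric polynomial by $e_k$.

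**Definition 2.1.** $\Gamma(s,\kappa)$ is the supremum of $\min_{|I|\le s}\|E_I\|_*/\tau_s$ over all $n$ and all $M=V\operatorname{diag}(\lambda)V^{-1}\in\mathbb C^{n\times n}$ with $\|V\|\|V^{-1}\|\le\kappa$ and $\tau_s>0$.

## 3 Choice of a Principal Sub-Sample

### 3.1 Related Work on Principal Samples

For positive semidefinite matrices, volume sampling gives $\|E_I\|_*\le(s+1)\tau_s$; see [2, 3] and [4, Theorem 3.1]. For such matrices, and for diagonally dominant ones, a submatrix of maximal volume can be taken principal [5].

When rows and columns may differ, every matrix has a cross approximation within a factor $s+1$ of optimal in the Frobenius norm [6], and it can be found in polynomial time [7].

For symmetric indefinite matrices, a given principal sample can be arbitrarily poor. Recent work addresses this by sketching and by replacing the core $M[I]^+$; see [8, 9] and [10, §12.7]. Here we keep the core and optimize over all samples. We have not found this problem treated for normal matrices, or in terms of $\kappa$.

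### 3.2 Analysis of the Error

The first lemma adapts the volume sampling argument of [2, 3, 4] to principal minors of arbitrary phase. Let $H_1=(MM^*)^{1/2}$, $H_2=(M^*M)^{1/2}$ and
$$w(I)=\tfrac12\sum_{i\notin I}\big(\det H_1[I\cup i]+\det H_2[I\cup i]\big)\ge0 .$$

**Lemma 3.1.** *Every non-singular sample satisfies $\|E_I\|_*\le w(I)/|\det M[I]|$. If $e_k(\lambda)\ne0$, then some non-singular sample of size $k$ satisfies*
$$\|E_I\|_*\le (k+1)\frac{e_{k+1}(\sigma)}{|e_k(\lambda)|}. \tag{2}$$

*Proof.* Split the SVD as $M=GS$ with $G=U\Sigma^{1/2}$ and $S=\Sigma^{1/2}W^*$. Then $GG^*=H_1$ and $S^*S=H_2$. Let $|I|=k$, and for $i\notin I$ order $I\cup i$ with $i$ last. The Schur and Cauchy–Binet formulas give, for $i,j\notin I$,
$$\det M[I]\,(E_I)_{ij}=\det M_{I\cup i,\,I\cup j}=\sum_{|T|=k+1}\det G_{I\cup i,\,T}\,\det S_{T,\,I\cup j}.$$
The right side is a product of two matrices, with squared Frobenius norms $\sum_i\det H_1[I\cup i]$ and $\sum_j\det H_2[I\cup j]$. Its nuclear norm is therefore at most $w(I)$.

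Summing over $|I|=k$ gives $\sum w(I)=(k+1)e_{k+1}(\sigma)$ and $\sum|\det M[I]|\ge|e_k(\lambda)|$. This proves (2). ∎

For a particular $k$ the denominator in (2) may vanish. We now limit how much cancellation can occur for all $k\le s$ at once.

**Lemma 3.2.** *Let $a_j=|\lambda_j|$ and $s<n$. There is $0\le k\le s$ with $e_k(\lambda)\neq0$ and*
$$(k+1)\frac{e_{k+1}(a)}{|e_k(\lambda)|}\le 9(s+1)\,e^{\pi\sqrt{2s/3}}\sum_{j>s}a_j .$$

*Proof.* If the last sum vanishes, let $k$ be the number of nonzero $\lambda_j$. Otherwise scale so that the sum is $1$. Write the minimum of the left side over $k\le s$ as $(s+1)e^{L}$. We may assume $L>\log9$.

Put $f(z)=\prod_j(1+z\lambda_j)$ and $F(t)=\prod_j(1+ta_j)$. For $k\le s$, the definition of $L$ bounds $|e_k(\lambda)|$. For $k>s$ we have $|e_k(\lambda)|\le e_k(a)\le e_{k-1}(a)$, because every $k$-set contains an index larger than $s$. Also $F'(t)/F(t)\le s/t+1\le(s+1)/t$ for $t\le1$. Hence, for $t=e^{-u}$ with $0\le u\le L$,
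$$\max_{|z|=t}|f(z)|\le\frac{F'(t)}{(s+1)e^L}+tF(t)\le 2e^{-\min(u,L-u)}F(t).$$

By Jensen's formula the left side is at least $\prod_j\max(1,ta_j)$. With $\phi(x)=\log(1+\min(x,1/x))$, we obtain
$$\sum_j\phi(a_je^{-u})\ge\min(u,L-u)-\log2 .$$
Since $\phi(x)\le x$, the terms with $j>s$ contribute at most $e^{-u}$. This is less than $\log(3/2)$ when $u\ge\log3$. So on the interval $[\log 3,L-\log3]$,
$$\sum_{j\le s}\phi(a_je^{-u})\ge\min(u,L-u)-\log3 .$$
Integrate over this interval and use $\int_0^\infty\phi(x)\,dx/x=\pi^2/6$. The result is $s\pi^2/6\ge(L-\log9)^2/4$, which is the claim. ∎

**Theorem 3.3.** *Let $M$ have an eigenvector matrix of condition number at most $\kappa$, let $\mu=(\kappa+\kappa^{-1})/2$, and let $s<n$. Then some non-singular sample with $|I|\le s$ satisfies*
$$\|E_I\|_*\le 9(s+1)\,\kappa\,\mu^{s+1}e^{\pi\sqrt{2s/3}}\;\tau_s . \tag{3}$$
*In particular, $\Gamma(s,1)\le9(s+1)e^{\pi\sqrt{2s/3}}$.*

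*Proof.* By Wielandt's inequality [11, §7.4], the images under $V$ of two orthogonal vectors make an angle whose sine is at least $1/\mu$. Hence each projector $VP_TV^{-1}$ has norm at most $\mu$. If $|T|=k$, its $k$th exterior power has rank one and norm at most $\mu^k$. Taking nuclear norms in
$$\wedge^kM=\sum_{|T|=k}\Big(\prod_{j\in T}\lambda_j\Big)\wedge^k(VP_TV^{-1})$$
gives $e_k(\sigma)\le\mu^ke_k(a)$. Moreover, $a_j=\sigma_j(V^{-1}MV)\le\kappa\sigma_j$. Now combine Lemmas 3.1 and 3.2. ∎

## 4 Sample Selection Algorithm

The method of conditional expectations, used for volume sampling in [12, 7, 4], also works for our signed weights. For a family $\mathcal F$ of samples put
$$\Psi(\mathcal F)=\sum_{I\in\mathcal F}w(I)\Big/\Big|\sum_{I\in\mathcal F}\det M[I]\Big|,$$
with $\Psi=\infty$ when the denominator vanishes.

**Algorithm 1** $(M,s)$

1. Choose $k\le s$ with $e_k(\lambda)\ne0$ that minimizes the right side of (2). Let $\mathcal F$ consist of all samples of size $k$.
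2. For $i=1,\dots,n$, split $\mathcal F$ according to whether a sample contains $i$, and keep a part with the smaller $\Psi$.
3. Return the remaining sample.

By the triangle inequality, $\Psi$ never increases. Lemma 3.1 then shows that the output satisfies (3).

### 4.1 Algorithm Complexity Analysis

Each family is described by the set $J$ of accepted indices and the set $J'$ of rejected ones. Expansion in principal minors shows that

- $\sum_{I\in\mathcal F}\det M[I]$ is the coefficient of $z^k$ in $\det(P_{J^c}+zP_{J'^c}M)$;
- $\sum_{I\in\mathcal F}w(I)$ is the coefficient of $z^kt$ in $\frac12\sum_{l=1}^2\det\big(P_{J^c}+(zP_{J'^c}+tP_{J^c})H_l\big)$.

Both can be found by interpolation. Given the SVD of $M$, the algorithm therefore uses a number of exact arithmetic operations that is polynomial in $n$.

## 5 Construction of Normal Matrices with No Good Sample

### 5.1 Description and Rationale

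This subsection is motivation and is not used in the proofs.

We start from a skew-symmetric operator on $\mathbb Z^2$, modelled on the network of Chalker and Coddington [13]. Its restrictions to finite regions carry a wave that travels in one direction along the boundary. If that wave is damped on one side of a line and amplified on the other, it concentrates exponentially at a point where the boundary meets the line. In physics this is called the non-Hermitian chiral skin effect [14]. Related index obstructions are known for finite sections of band operators [15].

We must produce this effect with a normal operator, and for every sample. To keep normality, we put the damping and amplification in an orthogonal direct summand. We then choose a basis in which no sample can separate the two summands. This basis uses the complement property from phase retrieval [16]. The exponential weights follow Combes and Thomas [17].

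### 5.2 Preliminaries

All spaces in this section are real, and $c,C$ are positive absolute constants whose values may change. Each index has a *position* $(x,y)\in\mathbb Z^2$, with boundedly many indices per position. Distances are measured in $\ell^1$, and functions of position act by multiplication.

An operator is *banded* if its entries are bounded and vanish between indices beyond a fixed distance. If $T$ is banded and $\varphi$ is an $\eta$-Lipschitz function with $\eta\le1$, then bounding row and column sums gives
$$\|T\varphi-\varphi T\|\le C_T\,\eta,\qquad\|e^{\varphi}Te^{-\varphi}-T\|\le C_T\,\eta. \tag{4}$$

Let $(Xf)(x,y)=f(x-1,y)$ and $(Yf)(x,y)=f(x,y-1)$. On $\ell^2(\mathbb Z^2)\oplus\ell^2(\mathbb Z^2)$ define
$$K=\begin{bmatrix}X-X^{-1}&Z\\-Z^T&Y-Y^{-1}\end{bmatrix},\qquad Z=(1+Y)+X(1-Y).$$
We call its indices *nodes*. The operator $K$ is skew-symmetric. Its blocks commute, and
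$$(X-X^{-1})(Y-Y^{-1})+ZZ^T=4 .$$
By the $2\times 2$ adjugate formula, $K^{-1}$ is banded.

Let $K_0$ be the compression of $K$ to the half-plane $x\ge0$. Write vectors there as $u=(a_x,b_x)_{x\ge0}$ with $a_x,b_x\in\ell^2(\mathbb Z)$, and let $\Pi$ be the projection on the component $a_0$. Let $\Omega=1$ for $y\ge0$ and $\Omega=-1$ for $y<0$. Put
$$L_\pm=K_0\pm\Pi,\qquad L=K_0+\Omega\Pi .$$

**Lemma 5.1.** *The operators $L_+$, $L_-$ and $L$ are bounded below. There is a finitely supported $\xi\ne0$ with $\xi^TL=0$.*

*Proof.* Extend $u$ by zero. The part of $Ku$ outside the half-plane lies on $x=-1$, where it equals
$$\big(-a_0,\;-(1-Y^{-1})a_0\big). \tag{5}$$
Since $K^{-1}$ is bounded, each of the three operators $L'$ satisfies $\|u\|\le C(\|L'u\|+\|a_0\|)$. It remains to control $a_0$.

For $L_\pm$, skew-symmetry gives $\|a_0\|^2=|\langle L_\pm u,u\rangle|\le\|L_\pm u\|\|u\|$, which suffices.

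For $L$, write $Lu=(f_x,g_x)_{x\ge0}$. Then
$$f_0=-a_1+(1+Y)b_0+\Omega a_0,$$
$$g_0=-(1+Y^{-1})a_0-(1-Y^{-1})a_1+(Y-Y^{-1})b_0 .$$
Consequently
$$(1-Y^{-1})f_0-g_0=(1+\Omega)a_0+Y^{-1}(1-\Omega)a_0 .$$
The right side equals $2a_0(y)$ at $y\ge0$ and $2a_0(y+1)$ at $y\le-2$. Hence $2\|a_0\|\le3\|Lu\|$. At $y=-1$ the right side vanishes. So $f_0(-1)-f_0(0)-g_0(-1)=0$ for every $u$, and this relation defines $\xi$. ∎

### 5.3 Construction of the Basis

Join two nodes $p,q$ of the half-plane by an edge when $K_{pq}\ne0$. The degrees satisfy $1\le d_p\le6$. The indices of our matrix are called *sites*. There are three sites for each edge, placed at the position of one of its endpoints. There is also one site for each node with $x<0$. Let $\mathcal H$ be the set of sites with $x\geq0$.

Fix a $3\times2$ matrix $F$ whose columns are an orthonormal basis of $(1,1,1)^\perp$. Any two rows of $F$ are independent. For an edge $e=\{p,q\}$, let $\phi_{e,p}$ and $\phi_{e,q}$ be the two columns of $F$, placed on the sites of $e$. The following vectors form an orthonormal basis of the site space.

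- *Node vectors.* For a node $p$ in the half-plane, take $\phi_p=d_p^{-1/2}\sum_{e\ni p}\phi_{e,p}$. For any other node, take the coordinate vector of its site.
- *Auxiliary vectors.* For each edge, take $(1,1,1)/\sqrt3$ on its sites, with their position. For each $p$ in the half-plane, take $d_p-1$ vectors that complete $\phi_p$ to an orthonormal basis of $\operatorname{span}\{\phi_{e,p}:e\ni p\}$, with the position of $p$.

Let $O$ be the orthogonal operator with these columns. It is banded and does not mix $x\ge0$ with $x<0$. In the splitting into node and auxiliary coordinates, define
$$D=K\oplus\Omega\ \text{ on the plane},\qquad \tilde D=L\oplus\Omega\ \text{ on the half-plane}.$$
On $\ell^2(\mathcal H)$, define
$$R=O\tilde DO^T,\qquad R_\pm=O\big(L_\pm\oplus(\pm1)\big)O^T .$$

**Lemma 5.2.** *For every $I\subset\mathcal H$ and every $v$ supported in $I$, we have $\|P_IR_\pm v\|\ge c\|v\|$.*

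*Proof.* Let $\|v\|=1$ and $\eta=\|P_IR_\pm v\|$. We may assume $\eta\le1$. Write $O^Tv=(u,h)$ and $u'=L_\pm u$. Then
$$\|h\|^2\le\pm\langle R_\pm v,v\rangle\le\eta .$$
Since $v=O(u,h)$ and $R_\pm v=O(u',\pm h)$, it follows that
$$\|P_{I^c}O(u,0)\|\le\sqrt\eta,\qquad\|P_IO(u',0)\|\le2\sqrt\eta. \tag{6}$$

For $e=\{p,q\}$ put $u_e=(u_p,u_q)$. The restriction of $O(u,0)$ to the sites of $e$ is $F(u_p/\sqrt{d_p},\,u_q/\sqrt{d_q})^T$, so any two of its entries control $\|u_e\|$. The same holds for $u'$.

Every edge has either two sites outside $I$ or two sites inside $I$. By (6), $\sum\|u_e\|^2\le C\eta$ over edges of the first kind, and $\sum\|u'_e\|^2\le C\eta$ over edges of the second kind. Both indices of any nonzero entry of $L_\pm$ lie in a common edge. Applying Cauchy–Schwarz to each kind separately,
$$\|u'\|^2=\sum_{p,q}(L_\pm)_{pq}u'_pu_q\le C\sum_e\|u_e\|\|u'_e\|\le C\sqrt\eta .$$
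Lemma 5.1 now gives $1=\|u\|^2+\|h\|^2\le C\sqrt\eta$. ∎

For $\rho>0$, define a *core* and a *strip* of sites:
$$\mathcal C=\{0\le x\le3\rho,\ |y|\le3\rho\},\qquad\mathcal W=\{x\ge\rho,\ |y|\le2\rho\}.$$

**Lemma 5.3.** *Let $\rho$ be sufficiently large. If $\mathcal C\subset I\subset\mathcal H$ and $v$ is supported in $I$, then*
$$\|v\|\le C\big(\|P_IRv\|+\|P_{\mathcal W}v\|\big).$$

*Proof.* Let $\theta(t)=\min(1,\max(0,t/\rho-1))$. Use the partition of unity
$$\psi_\pm=\theta(\pm y),\qquad\psi_0=(1-\psi_+-\psi_-)(1-\theta(x)),\qquad\psi_1=(1-\psi_+-\psi_-)\theta(x).$$
These functions are $2/\rho$-Lipschitz, and $\psi_1$ is supported in $\mathcal W$.

For large $\rho$ we have $R\psi_\pm v=R_\pm\psi_\pm v$, so Lemma 5.2 applies to $\psi_\pm v$. The vector $R\psi_0v$ is supported in $\mathcal C\subset I$, so Lemma 5.1 applies to $\psi_0v$. Together with (4), this gives, for $\psi\in\{\psi_+,\psi_-,\psi_0\}$,
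$$c\|\psi v\|\le\|P_IR\psi v\|\le\|P_IRv\|+C\|v\|/\rho ,$$
with constants independent of $\rho$. Add these three bounds to $\|\psi_1v\|\le\|P_{\mathcal W}v\|$, and absorb the term of order $\|v\|/\rho$. ∎

### 5.4 Analysis of the Error

For small $\varepsilon>0$ let $\Delta=e^{-\varepsilon(|x|+|y|)}$. Define
$$M=O\Delta D\Delta O^T,\qquad\tilde M=O\Delta\tilde D\Delta O^T,\qquad N=O\Delta^{-1}D^{-1}\Delta^{-1}O^T .$$
The operator $M$ is normal, since it is orthogonally equivalent to the direct sum of the skew-symmetric $\Delta K\Delta$ and the diagonal $\Delta^2\Omega$. The matrix $N$ has finite bandwidth and inverts $M$ on finitely supported vectors. By (4),
$$\Delta^2N=(\Delta^2O\Delta^{-2})(\Delta D^{-1}\Delta^{-1})O^T$$
is bounded. Hence every finitely supported $z$ satisfies
$$\|\Delta^2z\|\le C\|Mz\| . \tag{7}$$

**Lemma 5.4.** *For a suitable absolute $\varepsilon>0$, every finite set $I$ of sites admits a vector $z$ with*
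$$P_IMz=0,\qquad Mz\ne0,\qquad\|P_{I^c}z\|\le C\|Mz\|. \tag{8}$$
*Both $z$ and $Mz$ are supported within an absolute distance $b$ of the union of $I$ and the origin.*

*Proof.* We first fix the parameters. By (5), $(\tilde D-D)v$ depends only on $\Pi v$ when $v$ is supported in the half-plane. So for finitely supported $u\in\ell^2(\mathcal H)$,
$$N\tilde Mu-u=O\Delta^{-1}D^{-1}(\tilde D-D)\Pi\,\Delta O^Tu. \tag{9}$$
The operator on the right has norm at most $C$. Its nonzero rows and columns lie in a strip $|x|\le x_0$, with $x_0$ independent of $\varepsilon$.

Fix $\rho>x_0$ so large that Lemma 5.3 holds and $\mathcal C$ contains the supports of the $\phi_p$ with $\xi_p\neq0$. Let $\Theta=e^{-2\varepsilon x}$. By (4), the operator
$$\Theta\Delta^{-2}\tilde M\Theta^{-1}=(\Theta\Delta^{-2}O\Delta^2\Theta^{-1})(\Theta\Delta^{-1}\tilde D\Delta\Theta^{-1})(\Theta O^T\Theta^{-1}) \tag{10}$$
differs from $R$ by at most $C\varepsilon$ in norm. Fix $\varepsilon\le1/\rho$ so small that Lemma 5.3, with a doubled constant, holds for this operator in place of $R$.

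Suppose first that $I$ misses a site of $\mathcal C$. Let $z$ be the corresponding column of $N$. Then $Mz$ is the coordinate vector of that site, and (8) holds because $\mathcal C$ is finite.

Suppose now that $\mathcal C\subset I$, and put $I_0=I\cap\mathcal H$. The vector $O\Delta^{-1}(\xi,0)$ is a left null vector of $\tilde M$ supported in $I_0$. Hence the finite square matrix $\tilde M[I_0]$ is singular. Choose $u\ne0$ supported in $I_0$ with $P_{I_0}\tilde Mu=0$.

Apply Lemma 5.3 for the operator (10) to $v=\Theta u$. Its first term vanishes, and $\Theta\le e^4\Delta^2$ on $\mathcal W$. Therefore
$$0<\|\Theta u\|\le C\|P_{\mathcal W}\Delta^2u\|. \tag{11}$$

Set $z=N\tilde Mu$. Then $Mz=\tilde Mu$ is supported in $\mathcal H\setminus I_0$, so it vanishes on $I$. By (9), we have $z=u$ on $\mathcal W$ and $\|z-u\|\le C\|\Theta u\|$. Using (11) and then (7),
$$\|P_{I^c}z\|\le\|z-u\|\le C\|\Theta u\|\le C\|P_{\mathcal W}\Delta^2z\|\le C\|Mz\| .$$
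The same chain shows that $Mz\ne0$. In both cases the support claim follows from finite bandwidth. ∎

**Theorem 5.5.** *There are absolute constants $c,C>0$ with the following properties.*

1. *There is a real normal operator on $\ell^2$ with $\sigma_j\le Ce^{-c\sqrt j}$ for all $j$, such that $\|E_I\|\ge1$ for every non-singular finite sample.*
2. *For every $m$ there is a finite real normal matrix with $\sigma_j\le Ce^{-c\sqrt j}$ for all $j$, with all principal minors nonzero, and with $\|E_I\|\ge1$ whenever $|I|\le m$.*

*Both have at most $C$ nonzero entries in each row.*

*Proof.* It suffices to bound the errors below by a positive constant and then rescale.

Setting to zero the rows and columns of $\Delta D\Delta$ within distance $t$ of the origin is a perturbation of rank at most $C(1+t)^2$. What remains has norm at most $Ce^{-2\varepsilon t}$. This proves the bound on $\sigma_j$. Part 1 now follows from (1) and Lemma 5.4.

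For part 2, let $|I|\le m$. One of the $m+1$ annuli $jb<|x|+|y|\le(j+1)b$, $0\le j\le m$, contains no site of $I$. Apply Lemma 5.4 to the part of $I$ within distance $jb$ of the origin. The resulting $Mz$ is supported within distance $(j+1)b$, so $z$ satisfies (8) for $I$ itself. Thus a finite list of vectors $z$ serves all samples of size at most $m$.

Define $M_1$ as $M$, but with $\Delta$ replaced by zero outside a large ball. It is normal and has finitely many nonzero entries, so we regard it as an $n\times n$ matrix. It obeys the same bound on $\sigma_j$. If the ball is large enough, every $z$ in the list satisfies
$$M_1z=Mz,\qquad z=M_1Nz\in\operatorname{range}M_1 .$$

Finally, take $M_2=M_1+\delta\,\mathrm{Id}$. This matrix is normal. For all small $\delta>0$ its principal minors are nonzero, and the bound on $\sigma_j$ persists with $C$ doubled. The vector $z_\delta=M_2^{-1}M_1z$ satisfies $M_2z_\delta=Mz$. It tends to $z$ as $\delta\to0$, because $z$ lies in the range of the normal matrix $M_1$. So for small $\delta$, (8) holds for $M_2$ and $z_\delta$ with $C$ doubled. Now apply (1). ∎

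**Corollary 5.6.** *For all $s\geq1$,*
$$C^{-1}e^{c\sqrt s}\le\Gamma(s,1)\le9(s+1)e^{\pi\sqrt{2s/3}} .$$
*The lower bound remains true if samples of size up to $m(s)$ are allowed, for any function $m$.*

*Proof.* The matrices of Theorem 5.5(2) have $\tau_s\le Ce^{-c\sqrt s}$, uniformly in $m$. The upper bound is Theorem 3.3. ∎

By [6], the same matrices have $s\times s$ non-principal crosses with error $O(e^{-c\sqrt s})$. The failure to converge is therefore caused by symmetric pivoting.

## 6 Construction of Nearly Normal Matrices

We now show that the exponential factor in (3) is needed for every $\kappa>1$. In this section $Z_J$ denotes the rows of $Z$ indexed by $J$. We use three standard facts, in which Gaussian matrices have independent $N(0,1)$ entries.

- **(a)** For an $r\times r$ Gaussian matrix and $d\le r/2$, the $d$th smallest singular value is at most $C_1d/\sqrt r$, except with probability $Ce^{-cd^2}$. The constants are absolute [18].
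- **(b)** A $2r\times r$ Gaussian matrix has smallest singular value at least $\sqrt r/4$ with probability tending to one [19, Theorem II.13].
- **(c)** Let $Q$ be a uniformly random $r\times k$ matrix with orthonormal columns, and let $P$ be an orthogonal projection of rank $d$, where $k\le d<r$. Then $\det(Q^TPQ)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{d-i}2,\frac{r-d}2\big)$ variables, $0\le i<k$ [20, §8.4].

**Lemma 6.1.** *For every $\gamma>0$ there are $r$ and an orthogonal matrix $[X\ Z]$, with $X,Z\in\mathbb R^{2r\times r}$, such that the following holds. Each $Z_J$ with $|J|=r$ is invertible. With $T_J=Z_J^{-1}X_J$, for every $q\ge1$ there are orthogonal matrices $U_1,\dots,U_q$ such that*
$$\|T_{J_1}U_1\cdots T_{J_q}U_q\|\ge\gamma^q\quad\text{for all }r\text{-sets }J_1,\dots,J_q .$$

*Proof.* Choose an integer $\ell\ge2$ so large that $t=\ell/(8C_1)$ satisfies $t\ge1$ and $4\ell\gamma^2/t^2\le1/2$. Put $k=4m$, $d=8m$ and $r=\ell d$, where $m>4\ell$ is a large integer.

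There are at most $4^r$ sets $J$. By (a), (b) and a union bound, some $G\in\mathbb R^{2r\times r}$ satisfies the estimate in (b), while every $G_J$ is invertible and satisfies the estimate in (a). Let $Z=G(G^TG)^{-1/2}$, and let $X$ complete it to an orthogonal matrix. Each $Z_J$ has $d$ singular values at most $1/(2t)$. Since $T_JT_J^T=(Z_J^TZ_J)^{-1}-\mathrm{Id}$, each $T_J$ has $d$ singular values at least $t$.

A $\mathrm{Beta}(\alpha,\beta)$ variable in (c) has $\alpha\ge2m$ and $\alpha+\beta\le r/2$. Its moment of order $-m$ is
$$\prod_{j=1}^m\frac{\alpha+\beta-j}{\alpha-j}\le(4\ell)^m .$$
Therefore $\mathbb E\det(Q^TT_J^TT_JQ)^{-m}\le(4\ell/t^2)^{km}$.

Take the $U_i$ independent and Haar distributed, and fix $J_1,\dots,J_q$. Apply the product to a fixed orthonormal $k$-frame. Each $U_i$ makes the current $k$-dimensional subspace uniform. So the squared volume of the image is a product of $q$ independent determinants of the above form.

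If the norm of the product is less than $\gamma^q$, this squared volume is less than $\gamma^{2kq}$. By Markov's inequality, that event has probability at most
$$(4\ell\gamma^2/t^2)^{kmq}\le2^{-4m^2q}.$$
There are at most $2^{16\ell mq}$ sequences $J_1,\dots,J_q$. Since $m>4\ell$, some choice of the $U_i$ works for all of them. ∎

**Theorem 6.2.** *For every $\kappa>1$ there is $c_\kappa>0$ such that*
$$\max\Big(e^{c_\kappa},\frac{\kappa-\kappa^{-1}}2\Big)\le\liminf_{s\to\infty}\Gamma(s,\kappa)^{1/s}\le\limsup_{s\to\infty}\Gamma(s,\kappa)^{1/s}\le\frac{\kappa+\kappa^{-1}}2 .$$

*Proof.* The upper bound is Theorem 3.3.

For the lower bound, let $\varepsilon=\sqrt\kappa-1$ and apply Lemma 6.1 with $\gamma=2/\varepsilon$. Suppose first that $s=(q+1)r$. Let $\mathbf X$ and $\mathbf Z$ be block diagonal, with $q+1$ copies of $X$ and $Z$ respectively. Let $\mathbf U$ have $U_1,\dots,U_q$ on its block superdiagonal and zeros elsewhere. Put
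$$B=(\mathbf Z-\varepsilon\mathbf X\mathbf U)\mathbf Z^T,\qquad M=(\mathrm{Id}-B)+\delta B .$$
The matrix $B$ is a projector of rank $s$ in $\mathbb R^{2s}$. Hence $\tau_s\le\delta\|B\|_*\le\delta(1+\varepsilon)s$. An eigenvector matrix of $M$ is
$$V=[\mathbf X\ \ \mathbf Z]\begin{bmatrix}\mathrm{Id}&-\varepsilon\mathbf U\\0&\mathrm{Id}\end{bmatrix},$$
and its condition number is at most $(1+\varepsilon)^2=\kappa$.

Let $|I|\le s$. If $I$ has fewer than $r$ indices in some block, then some nonzero $z\in\operatorname{range}\mathbf X$ vanishes on $I$. Since $Mz=z$, we get $E_Iz=z$ and $\|E_I\|\ge1$.

Otherwise $I$ and $J=I^c$ both have exactly $r$ indices in each block. With $\mathbf T=\operatorname{diag}(T_{J_1},\dots,T_{J_{q+1}})$,
$$B[J]=\mathbf Z_J(\mathrm{Id}-\varepsilon\mathbf T\mathbf U)\mathbf Z_J^T .$$
This is invertible because $\mathbf T\mathbf U$ is nilpotent. We have $\delta M^{-1}\to B$ as $\delta\to0$. So for small $\delta$ the matrix $M^{-1}[J]$ is invertible. The sample is then non-singular, with $E_I[J]=(M^{-1}[J])^{-1}$. Using $\|\mathbf Z_J\|\le1$ and the upper right block of the Neumann series,
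$$\lim_{\delta\to0}\frac{\|E_I\|}{\delta}=\|B[J]^{-1}\|\ge\|(\mathrm{Id}-\varepsilon\mathbf T\mathbf U)^{-1}\|\ge\varepsilon^q\|T_{J_1}U_1\cdots T_{J_q}U_q\|\ge2^q .$$
There are finitely many samples, so $\Gamma(s,\kappa)\ge2^q/((1+\varepsilon)s)$.

For general $s$, take $q=\lfloor s/r\rfloor-1$ and add an identity block of order $s-(q+1)r$. A sample that misses one of the new indices has error at least $1$, so the same bound holds. This gives $c_\kappa=(\log2)/r$.

For the second lower bound, repeat the argument with $r=1$, $X=(1,1)^T/\sqrt2$, $Z=(1,-1)^T/\sqrt2$, $U_i=1$ and $\varepsilon=(\kappa-\kappa^{-1})/2$. Here $T_J=\pm1$. The triangular factor of $V$ splits into blocks $[1]$ and $\left[\begin{smallmatrix}1&-\varepsilon\\0&1\end{smallmatrix}\right]$. After its columns are normalized, its condition number is $\varepsilon+\sqrt{1+\varepsilon^2}=\kappa$. We obtain $\Gamma(s,\kappa)\ge\varepsilon^{s-1}/((1+\varepsilon)s)$. ∎

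## 7 Conclusion and Future Research

Restricting the Nyström method to principal samples costs a factor $e^{\Theta(\sqrt s)}$ for normal matrices, and $e^{\Theta(s)}$ for every larger bound on the eigenvector condition number. For large $\kappa$, Theorem 6.2 determines the base of the exponential to within $1/\kappa$.

The constants in the exponents remain open. We do not know whether $\pi\sqrt{2/3}$ is optimal in Corollary 5.6, and we made no attempt to optimize the constant in the lower bound. Theorem 3.3 allows an exponential rate of order $(\kappa-1)^2$ as $\kappa\to1$. It would be interesting to know whether that order is attained.
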